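# How Small Can a Checkable Gap Be? Sharp Thresholds for Ball-Gap Clusterability

Claude

*Autonomous unpublished manuscript*

## Abstract

Kłopotek's clusterability criterion encloses each cluster in a ball around its centroid and requires a gap between the balls. Its attraction is that it can be checked, but the gap it needs exceeds $k^2$ radii. We ask how small the gap can be made before checking becomes impossible in polynomial time.

For balls of a common radius $r$ the answer is $(\sqrt{13}-2)r$. Above this value, a deterministic polynomial algorithm decides whether a separated $k$-partition exists and finds the best separated one. Below it, the question is NP-hard already in the plane. Minimising the $k$-means cost, given that the optimum is separated, has the strictly smaller sharp threshold $(2\sqrt3-2)r$. If each ball has the radius of its own cluster, the threshold for checking rises to exactly $2r$. The algorithms place no restriction on the dimension, the number of clusters or their cardinalities.

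## 1. Introduction

Clusterability conditions are meant to explain why clustering is often easy despite its worst-case hardness. Ben-David [3] objected that the known conditions demand unrealistic separation and that we cannot test whether a data set satisfies them.

Kłopotek [1] addressed the second objection. His criterion involves only centroids, radii and cardinalities, so it can be verified on a given partition. If $k$-means++ fails to find such a partition, then with high probability there is none. The price is a gap of at least $k\sqrt{k^2+2k}$ radii. He asks for tighter gaps that still force the partition to minimise the $k$-means cost.

We ask a different question: **which gaps does checkability itself require?** Given the data and $k$, we want to decide whether some $k$-partition has its balls more than $\gamma$ radii apart. We show the following.

- The problem is polynomial for $\gamma\ge\sqrt{13}-2\approx1.606$ (Theorem 1).
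- It is NP-hard for every smaller $\gamma\ge0$. Immediately below the threshold it is already NP-hard to achieve a gap of more than $3/4$ radii (Theorem 2).
- The $k$-means optimum can be computed whenever its gap exceeds $2\sqrt3-2\approx1.464$ radii, and no smaller constant suffices unless P = NP (Theorem 3). Between the two thresholds, clustering is therefore easy while the clusterability test is hard.
- For balls with individual radii, the test is polynomial for $\gamma\ge2$ and NP-hard for $0<\gamma<2$ (Theorem 4).

Section 2 reviews earlier work and fixes notation. Section 3 shows what changes below two radii. Section 4 reduces separated partitions to matchings, and Section 5 gives the test. Section 6 treats smaller gaps, Section 7 the $k$-means minimum, and Section 8 individual radii. Sections 9 and 10 discuss the results.

## 2. Checking clusterability in previous work

Ackerman and Ben-David [4] found, for several notions of clusterability, that clusterable data are easy to cluster but hard to recognise. For ball gaps, the easy case is a gap above $2r$. Every distance within a cluster is then smaller than every distance between clusters. This is the perfect separation of Epter et al. [5], and single linkage finds the partition. The ball separation of [2] uses the same constant.

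To our knowledge, no exact worst-case algorithm that is polynomial in $k$ was known for a smaller gap. A gap of $\gamma r$ guarantees centre proximity and margin $1+\gamma$. When centres need not be data points, the algorithms of Awasthi, Blum and Sheffet [6] and of Ashtiani, Kushagra and Ben-David [7] require proximity $2+\sqrt3$ and margin $3$, respectively. The guarantees for Ward's method [8] require centroids more than $2+2\sqrt2$ radii apart. Deshpande, Louis and Singh [10] can test any proximity above $1$, for balanced clusters and in time exponential in $k$. On the negative side, $k$-means is NP-hard at margin $\sqrt{3.4}$ [7].

The closest question was studied by Daniely, Linial and Saks [9], for clusters defined by a ratio of average distances in a general metric. They proved tractability above ratio $3$, where clusters are nested or disjoint, and NP-hardness at $5/2$. Our algorithms work in a range where admissible clusters overlap, and our upper and lower bounds meet.

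We borrow several techniques. Lemma 1 is Maurey's averaging argument. Nagarajan, Schieber and Shachnai [11] turned a covering problem into a graph problem by noting that a ball cannot contain three distant points. Pruning followed by 2-SAT appears in the map labelling algorithm of Formann and Wagner [12]. Chains of points that carry truth values go back to [13, 14] and were used for $k$-means in [15].

**Notation.** The input is a multiset $X$ of $n$ points in $\mathbb Q^d$ and an integer $k\ge2$. We assume that $k$ is less than the number of distinct points, the other cases being trivial. For a nonempty $C\subseteq X$ with centroid $\mu(C)$, put

$$r(C)=\max_{x\in C}\|x-\mu(C)\|,\qquad Q(C)=\sum_{x\in C}\|x-\mu(C)\|^2=\frac1{|C|}\sum_{\{x,y\}\subseteq C}\|x-y\|^2 .$$

For a partition $\mathcal C$, let $r(\mathcal C)$ be the largest radius and $\delta(\mathcal C)$ the smallest distance between two centroids. Its $k$-means cost is $Q(\mathcal C)=\sum_{C\in\mathcal C}Q(C)$.

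**Definition 1.** The *gap* of $\mathcal C$ is $\delta(\mathcal C)/r(\mathcal C)-2$. The largest gap of a $k$-partition of $X$ is denoted by $\Gamma_k(X)$.

Thus the gap is measured in radii, between balls of a common radius, as in Section 5 of [1].

## 3. Non-suitability of linkage below two radii

Take the points $0,\ 2,\ 3.9,\ 5.9$ on a line. The partition $\{0,2\},\{3.9,5.9\}$ has gap $1.9$, yet it separates the closest pair of points. Single, average, complete and Ward linkage all lose it in their first step.

Uniqueness fails as well. The vertices of a regular $2k$-gon can be paired along alternate sides in two ways, each with gap $2\cos(\pi/k)$. For every $\gamma<2$, distant copies of a suitable polygon give exponentially many partitions of gap above $\gamma$. An algorithm for this range must choose consistently among overlapping clusters.

## 4. The basic approach: candidates and atoms

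Fix $\gamma\ge2\sqrt3-2$, so in particular $\gamma>\sqrt2$. A *solution at scale* $\rho>0$ is a partition, into any number of parts, with all radii at most $\rho$ and all centroid distances above $(2+\gamma)\rho$. A solution has gap above $\gamma$. Conversely, a partition $\mathcal C$ of gap above $\gamma$ is a solution at scale $r(\mathcal C)$. In the analysis we normalise $\rho=1$.

**Definition 2.** A *candidate* is a nonempty $C\subseteq X$ with $r(C)\le1$ and $\|x-\mu(C)\|>1+\gamma$ for all $x\in X\setminus C$. Two candidates are *compatible* if their centroids are more than $2+\gamma$ apart. The *atoms* are the components of the graph on $X$ that joins points at distance at most $\gamma$.

By the triangle inequality, every cluster of a solution is a candidate, every candidate is a union of atoms, and compatible candidates are disjoint.

**Lemma 1.** One can compute in polynomial time a family $\mathcal F$ of at most $n^3$ sets that contains every candidate at every scale.

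*Proof.* For independent uniform points $x,y$ of a candidate $C$, we have $\mathbb E\|(x+y)/2-\mu(C)\|^2\le1/2$. So some such midpoint $m$ lies within $1/\sqrt2$ of $\mu(C)$. The points of $C$ are within $1+1/\sqrt2$ of $m$. All other points are farther than $1+\gamma-1/\sqrt2>1+1/\sqrt2$. It therefore suffices to sort $X$ by distance from each midpoint and take all initial segments. ∎

Consequently only the positive scales $r(C)$ with $C\in\mathcal F$ need to be tried. Their squares are rational. We use only $\gamma=\sqrt{13}-2$ and $\gamma=2\sqrt3-2$, so all comparisons can be made exactly.

**Lemma 2.** If two distinct candidates intersect, then neither contains the other, and their intersection is a single atom.

*Proof.* Let $C,D$ have centroids $c,c'$. If $C\subseteq D$, then $\|c-c'\|\le1$. Every point of $D$ is then within $2<1+\gamma$ of $c$, so $C=D$. This proves the first claim.

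A point of $D\setminus C$ now shows that $\|c-c'\|>\gamma$. For $x\in C\cap D$, the parallelogram law gives

$$\Big\|x-\frac{c+c'}2\Big\|^2\le1-\frac{\gamma^2}4<\frac{\gamma^2}4 .$$

Hence $C\cap D$ has diameter below $\gamma$. Being a union of atoms, it is one atom. ∎

Call a candidate *forced* if its number of atoms is not two. Define the *candidate graph* $G$ as follows. Its vertices are the atoms that lie in no forced candidate. Its edges are the candidates consisting of two such atoms.

**Lemma 3.** Every solution consists of all forced candidates together with a perfect matching of $G$. In particular, all solutions at one scale have the same number of clusters.

*Proof.* Let $C$ be a candidate that is not a cluster of the solution. By Lemma 2, it meets at least two clusters, each in one atom. If it met three, their centroids $c_1,c_2,c_3$ would lie within $2$ of $\mu(C)$. Then

$$\sum_{i<j}\|c_i-c_j\|^2\le3\sum_i\|c_i-\mu(C)\|^2\le36,$$

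so two of them would be at most $2\sqrt3\le2+\gamma$ apart, a contradiction. Thus $C$ has exactly two atoms. The solution therefore contains every forced candidate, and its other clusters are edges that partition the vertices of $G$. ∎

## 5. Deciding clusterability for gaps above $\sqrt{13}-2$

**Theorem 1.** There is a deterministic polynomial algorithm that, given $X$ and $k$, decides whether $\Gamma_k(X)>\sqrt{13}-2$. If so, it returns a $k$-partition of gap $\Gamma_k(X)$.

The proof occupies this section. Put $\gamma=\sqrt{13}-2$ and fix a scale. By Lemma 3, we need a perfect matching whose edges are pairwise compatible.

We first *prune* $G$. As long as possible, delete an edge $C$ for which some vertex outside $C$ lies on no remaining edge compatible with $C$. No edge of a solution is ever deleted, since the other edges of that solution cover all other vertices.

**Lemma 4.** The pruned graph has maximum degree at most two.

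*Proof.* All edges and degrees refer to the pruned graph. Let $C=\{Z,W\}$ be an edge, and let $z,w$ be the centroids of its atoms. The point $\mu(C)$ lies on the segment $zw$, within $1$ of both ends. So

$$\mu(C)=z+tu,\qquad w=z+(t+\sigma)u,\qquad t,\sigma\in[0,1],$$

for a unit vector $u$, which we call the direction of $C$ at $Z$.

*Step 1: angles.* Let $C'$ be another edge at $Z$, with $\mu(C')=z+t'u'$, and put $a=-\langle u,u'\rangle$. The function

$$f(y)=\|y-\mu(C')\|^2-\|y-\mu(C)\|^2$$

is affine. On $W\subseteq C\setminus C'$ it exceeds $(1+\gamma)^2-1=13-2\sqrt{13}$, so it does so at $w$ too. Thus

$$13-2\sqrt{13}<f(w)=t^2+2t\sigma+t'^2+2(t+\sigma)t'a\le4+4\max(a,0).$$

This excludes $w=z$, so the direction is well defined. Since $8\sqrt{13}<29$, it also gives $a>7/16$.

Now let $u_1,u_2,u_3$ be the directions of three edges at one vertex, and put $a_{ij}=-\langle u_i,u_j\rangle$. Then $\|u_1+u_2\|\ge a_{13}+a_{23}>7/8$, that is, $2-2a_{12}>49/64$. Hence any two edges at a vertex of degree at least three satisfy

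$$7/16<a_{ij}<5/8. \tag{1}$$

*Step 2: vertices of degree at least three are not adjacent.* Suppose that both ends of $C=\{Z,W\}$ have degree at least three. Write $w-z=\ell u$ with $0<\ell\le2$. Take another edge $D$ at $Z$. Since $D$ survived pruning, some edge $B$ at $W$ is compatible with it. We have $B\ne C$, because $C$ meets $D$.

The vector $q=(\mu(B)-w)-(\mu(D)-z)$ has norm at most $2$. Applying (1) at both ends gives $\langle u,q\rangle\le5/4$. Therefore

$$\|\mu(B)-\mu(D)\|^2=\|\ell u+q\|^2\le4+4+5=13,$$

which contradicts compatibility.

*Step 3: no vertex has three edges.* Suppose that $C_i=\{Z,W_i\}$, $i=1,2,3$, are distinct edges, and place $z$ at the origin. Write $c_i=\mu(C_i)=t_iu_i$ and $w_i=\ell_iu_i$, where $0\le t_i\le1$ and $0<\ell_i\le2$.

For each $j\ne i$, some edge at $W_i$ other than $C_i$ is compatible with $C_j$. By Step 2, there is only one edge at $W_i$ other than $C_i$. Its centroid $b_i$ thus satisfies

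$$\|b_i-w_i\|\le1,\qquad \|b_i-c_j\|^2>13\quad\text{for both }j\ne i. \tag{2}$$

Let $\{i,j,l\}=\{1,2,3\}$ and $m_i=(c_j+c_l)/2$. Expanding around $w_i$ gives

$$\frac{\|b_i-c_j\|^2+\|b_i-c_l\|^2}2\le\frac{\|w_i-c_j\|^2+\|w_i-c_l\|^2}2+1+2\|w_i-m_i\|. \tag{3}$$

Here $\|w_i-c_j\|^2\le5+4a_{ij}$. Moreover,

$$\|w_i-m_i\|^2\le4+2(t_ja_{ij}+t_la_{il})+\tfrac14\big(t_j^2+t_l^2-2t_jt_la_{jl}\big).$$

By (1), the partial derivatives of the right side in $t_j$ and $t_l$ are at least $7/8-1/2>0$ on $[0,1]^2$. Hence

$$\|w_i-m_i\|^2\le4+2(a_{ij}+a_{il})+\tfrac12(1-a_{jl}).$$

The mean $\bar a$ of $a_{12},a_{13},a_{23}$ is at most $1/2$, because $\|u_1+u_2+u_3\|^2=3-6\bar a$. Average (3) over $i$ and use the concavity of the square root. The mean of the six numbers $\|b_i-c_j\|^2$ is at most

$$5+4\bar a+1+2\sqrt{\tfrac92+\tfrac72\bar a}\ \le\ 7+1+5=13 .$$

This contradicts (2). ∎

*Proof of Theorem 1.* Try every scale $\rho$ and every distance $\delta_0>\sqrt{13}\rho$ between centroids of members of $\mathcal F$. Say that two distinct candidates *conflict* if their centroids are less than $\delta_0$ apart. Intersecting candidates always conflict. If two forced candidates conflict, skip this pair $(\rho,\delta_0)$.

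Otherwise introduce a Boolean variable for each edge of the pruned graph, with the following clauses:

- every vertex lies on a chosen edge;
- no two conflicting edges are both chosen;
- no edge that conflicts with a forced candidate is chosen.

By Lemma 4, this is an instance of 2-SAT. A satisfying assignment, together with the forced candidates, is a solution at scale $\rho$ with centroid distances at least $\delta_0$. Among the solutions found with $k$ clusters, return one of largest gap. If there is none, answer no.

Every returned partition has gap above $\sqrt{13}-2$. Conversely, let $\mathcal C^*$ attain $\Gamma_k(X)>\sqrt{13}-2$. It satisfies the formula for $\rho=r(\mathcal C^*)$ and $\delta_0=\delta(\mathcal C^*)$. The solution found for this pair has $k$ clusters by Lemma 3, and its gap is at least that of $\mathcal C^*$. ∎

## 6. Smaller gaps cannot be checked

**Theorem 2.** For every $0\le\gamma<\sqrt{13}-2$, deciding whether $\Gamma_k(X)>\gamma$ is NP-hard for $X\subset\mathbb Q^2$. If $\gamma\ge3/4$, it is NP-hard even to distinguish $\Gamma_k(X)>\gamma$ from $\Gamma_k(X)\le3/4$.

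We prove the second statement here. The range $\gamma<3/4$ is covered by Theorem 3(iii).

Let $u_1,u_2,u_3$ be unit vectors in the plane at mutual angles of $120^\circ$. We use three *gadgets*. Each is a geometric graph with infinite straight rays, along which consecutive vertices are adjacent and at distance $2$.

- The **fork** has its centre at the origin and three rays with vertices $2ju_i$, $j\ge0$.
- The **triangle** has three rays with vertices $(2j+1)u_i$, $j\ge0$. Its corners $u_1,u_2,u_3$ are pairwise adjacent.
- The **contact** consists of the two-way infinite path through the points $(\pm(1+\sqrt3j),\,1.35+j)$, $j\ge0$, and its mirror image in the horizontal axis. Its two horizontal edges are *marked*. It has four rays.

A *block* is a triangle of corners, or an edge that lies in no triangle. Every block has radius $1$. Direct calculation gives the following lower bounds on distances.

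| Gadget | Non-adjacent vertices | Centroids of disjoint blocks |
|---|---|---|
| fork | $2\sqrt3$ | $\sqrt{13}$, attained by $u_1$ and $3u_2$ |
| triangle | $\sqrt{13}$ | $2\sqrt3$, attained by $2u_1$ and $2u_2$ |
| contact | $2.7$ | $3.7$, except for the marked pair at $2.7$ |

For the last entry, unmarked edges on different paths have centroids at vertical distance at least $3.7$. A marked edge and an unmarked edge of the other path have centroids at squared distance at least $(1+\sqrt3/2)^2+3.2^2>3.7^2$. On a single path, the minimum distance is $2+\sqrt3$.

A *scheme* is a plane multigraph with a gadget at each vertex and a prescribed parity on each edge. The edge ends at a vertex are assigned to the rays of its gadget in cyclic order. A *realisation* truncates the rays and joins them into paths, called *wires*, whose numbers of edges have the prescribed parities. A wire ends at a fork centre, a corner, or an endpoint of a marked edge.

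**Lemma 5.** Fix $\eta>0$. In polynomial time, one can compute a realisation in $\mathbb Q^2$ of any scheme, with wires of at least ten edges, such that:

(a) Every block has radius within $\eta$ of $1$. All triangles are translates of one triangle, whose corners are within $\eta$ of the $u_i$.

(b) Non-adjacent vertices are more than $2.7-\eta$ apart, and more than $2\sqrt3-\eta$ apart if there are no contacts.

(c) The marked edges of a contact have centroids less than $2.7+\eta$ apart. All other disjoint blocks have centroids more than $2\sqrt3-\eta$ apart, and more than $\sqrt{13}-\eta$ apart if there are no triangles.

(d) Each interior vertex of a wire is within $\eta$ of the midpoint of its neighbours. The edges at a fork centre have directions within $\eta$ of the $u_i$.

*Proof.* A plane graph of maximum degree four has an orthogonal drawing on a grid of polynomial size that preserves the embedding and can be computed in polynomial time [16]. Apply this after subdividing loops and parallel edges. Cut the drawing into unit squares centred at the grid points. A nonempty square contains either one arc joining the midpoints of two sides, or one gadget vertex with arcs to midpoints of sides. Counting gadget labels and ray assignments, there are finitely many types of square.

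Redraw each type with smooth arcs that are disjoint except at the gadget vertex. Let them meet the boundary only at those midpoints, and be straight and perpendicular to it nearby. Near the gadget vertex, let them be straight and parallel to their assigned rays. This is possible because the cyclic orders agree.

Magnify by a large integer $M$. Insert an exact copy of the gadget out to distance $cM$ from the centre, for a small constant $c>0$. The rays of a contact are offset from the arcs by bounded vectors, and we absorb each offset smoothly over a length of order $M$. Outside the exact copies, the arcs have curvature $O(1/M)$, and distinct arcs of one square are $\Omega(M)$ apart. Divide each remaining arc into equal steps of length $2+O(1/M)$. The number of steps can be given either parity.

For large $M$, two vertices at distance at most $10$ lie either in one exact gadget or on one short stretch of a wire. Such a stretch is within $O(1/M)$ of a straight line with step $2$. On that line, non-adjacent vertices and centroids of disjoint edges are at least $4$ apart. So the table gives (a)–(d) for a sufficiently large constant $M$.

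These properties survive sufficiently fine rational rounding, performed identically for all triangles and fixing the side midpoints. The resulting finite set of tiles does not depend on the input, so they can be assembled in polynomial time. ∎

The gap is scale-invariant, so we also need to exclude partitions of large radius.

**Lemma 6.** Let $V\subset\mathbb Q^2$ have $N$ points, let $1\le k_0\le N$, and let $0<p\le4$ be rational. Form $X$ by adding $4N$ collinear points with spacing $p$, at distance at least $100$ from the convex hull of $V$. Put $k=k_0+4N$.

(i) A $k_0$-partition of $V$ with centroids at least $p$ apart extends to a $k$-partition of $X$ with $\delta=p$ and the same $r$.

(ii) If a $k$-partition of $X$ has $\delta>\Delta r$, where $\Delta\ge2$, then its clusters have diameter below $2p/\Delta$. It consists of the added points as singletons and a $k_0$-partition of $V$.

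*Proof.* For (i), add singletons. For (ii), at most $2(|X|-k)<2N$ points lie in clusters that are not singletons. So two consecutive added points are singletons, and $\delta\le p$. All diameters are then at most $2r<2p/\Delta\le p$, which makes every added point a singleton. ∎

*Proof of Theorem 2.* We reduce from 3-SAT with a planar variable–clause incidence graph, which is NP-complete [17]. By repeating literals, we may assume that every clause has exactly three occurrences.

Replace each clause by a plane $K_4$ whose vertices are forks, with one outer edge facing each occurrence. Replace each variable by a closed curve around a thin neighbourhood of its incidence edges. This curve touches the outer edge that belongs to each of its occurrences. Put a contact at each touching point, with one path on the variable curve and the other on the outer edge.

Choose the parities as follows. The inner edges of each $K_4$ are odd wires. Each outer edge consists of an even wire, a marked edge and an even wire. On a variable cycle, the wire between consecutive marked edges is odd if the two occurrences have the same sign, and even otherwise. The realisation then has two kinds of component.

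- A variable cycle has even length, since the number of sign changes around it is even. One of its two perfect matchings contains exactly the marked edges of the positive occurrences, and the other those of the negative occurrences. We read a matching as the truth value under which *the chosen marked edges are those of the false literals*.
- In a clause component, each edge of $K_4$ has become an odd path. A perfect matching covers, by edges of that path, both of its ends or neither. So the perfect matchings correspond to the three perfect matchings of $K_4$. Each contains exactly one of the three marked edges, and each marked edge occurs in one of them.

Thus the formula is satisfiable if and only if some perfect matching uses at most one marked edge of every contact.

Choose $\eta\le0.01$ and a rational $p$ with $(2+\gamma)(1+\eta)<p\le\sqrt{13}-\eta$. Let $V$ be the vertex set of the realisation, and apply Lemma 6 with $k_0=N/2$.

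If the formula is satisfiable, then by (a), (c) and Lemma 6(i), the matching gives a partition of gap at least $p/(1+\eta)-2>\gamma$.

Conversely, suppose that a $k$-partition has gap above $3/4$. By Lemma 6(ii), it divides $V$ into $N/2$ clusters of diameter below $8\sqrt{13}/11<2.63$. By (b), these are cliques. The graph has no triangles, so they form a perfect matching. Hence $r\ge0.99$ and $\delta>2.75\cdot0.99>2.71$. By (c), no contact has both marked edges chosen, so the formula is satisfiable. ∎

## 7. Gap-based global $k$-means minimum

The obstruction in Theorem 2 is the compatibility of disjoint candidates. The $k$-means cost does not involve this constraint, and its threshold turns out to be lower.

**Theorem 3.**

(i) There is a deterministic polynomial algorithm with the following property. If $\Gamma_k(X)>2\sqrt3-2$, it returns a $k$-partition of gap above $1/4$ that costs no more than any $k$-partition of gap above $2\sqrt3-2$. In particular, it solves $k$-means exactly whenever some optimal partition has gap above $2\sqrt3-2$.

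(ii) For every $0\le\gamma<2\sqrt3-2$, finding an optimal $k$-means partition is NP-hard in the plane, even under the promise that all optimal partitions have gap above $\gamma$.

(iii) For the same $\gamma$, it is NP-hard in the plane to distinguish $\Gamma_k(X)>\gamma$ from $\Gamma_k(X)\le0$.

*Proof of (i).* Use Section 4 with $\gamma=2\sqrt3-2$. At each scale where the forced candidates are disjoint, compute a perfect matching of $G$ of minimum weight, if one exists [20]. The weight of an edge $C$ is $Q(C)$. Add the forced candidates, and return the cheapest of the resulting partitions that has $k$ clusters. The claim about the cost follows from Lemma 3.

For two disjoint candidates $C,D$ at scale $1$,

$$\|\mu(C)-\mu(D)\|^2=\frac1{|D|}\sum_{x\in D}\big(\|x-\mu(C)\|^2-\|x-\mu(D)\|^2\big)>(1+\gamma)^2-1 .$$

The right side equals $12-4\sqrt3>(9/4)^2$. So the returned partition has gap above $1/4$. ∎

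For hardness we use the following NP-complete problem of Moore and Robson [18]. There are $\nu$ variables and $\nu$ clauses, without negations, and the incidence graph is planar and cubic. One asks for an *exact assignment*, in which every clause has exactly one true variable. Such an assignment has $\nu/3$ true variables, so we may assume that $3$ divides $\nu$.

Put a triangle at each variable and a fork at each clause, and make all wires even. Wire $e$ then has $2\ell_e-1$ interior vertices for some integer $\ell_e$. Put $L=\sum_e\ell_e$. The vertex set $V$ of the realisation has $N=2L+\nu$ points. Let $k_0=L+\nu/3$.

**Lemma 7.** The following are equivalent: an exact assignment exists; $V$ can be partitioned into blocks; $V$ can be partitioned into at most $k_0$ cliques. Every partition into blocks has exactly $k_0$ parts.

*Proof.* In a partition into blocks, parity forces wire $e$ to contribute $\ell_e$ edges, which cover exactly one of its ends. If a triangle is used, its three wires cover their fork centres. If it is not used, they cover its corners. Each fork centre is covered once, so the used triangles form an exact assignment and there are $L+\nu/3$ blocks. Conversely, an exact assignment gives such a partition.

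Now take a partition into at most $k_0$ cliques. At least $\ell_e$ of them meet the interior of wire $e$. These have at most two points and meet the interior of no other wire. If $q\ge L$ is the total number of such cliques, then

$$N\le2q+3(k_0-q)\le3k_0-L=N .$$

Equality forces these $q$ cliques to be edges and all others to be triangles. So all parts are blocks. ∎

*Proof of (iii).* Choose $\eta$ and a rational $p$ with $(2+\gamma)(1+\eta)<p\le2\sqrt3-\eta$, and apply Lemma 6. A partition into blocks gives gap above $\gamma$. A partition of positive gap divides $V$ into $k_0$ sets of diameter below $p$, which are cliques by (b). Lemma 7 completes the proof. ∎

*Proof of (ii).* We use $V$ and $k_0$ without added points. Call the first, third, fifth, … interior vertices of each wire *high*, and call all other vertices of $V$ *low*. Every wire edge has one end of each kind. Move each high vertex to the exact midpoint of its neighbours. By (d), this preserves (a)–(c) up to $O(\eta)$. All implied constants below are absolute.

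Every triangle has the same cost $T=3+O(\eta)$. The two edges at a high vertex $v$ have the same cost $q_v=2+O(\eta)$. Put $\lambda=3.3$ and assign prices

$$y_v=\frac{T+\lambda}3=2.1+O(\eta)\quad(v\text{ low}),\qquad y_v=q_v+\lambda-\frac{T+\lambda}3=3.2+O(\eta)\quad(v\text{ high}).$$

Write $y(C)=\sum_{v\in C}y_v$. We claim that, for small $\eta$, every nonempty $C\subseteq V$ satisfies

$$Q(C)\ge y(C)-\lambda,\quad\text{with equality exactly for blocks.} \tag{4}$$

Blocks give equality by construction. Let $C$ be any other set, with $m$ vertices spanning $s$ edges. Up to $O(\eta)$, squared distances are at least $3$ for adjacent pairs and at least $12$ for other pairs. Hence

$$Q(C)\ge6(m-1)-9s/m-O(\eta m).$$

We always have $s\le3m/2$. For $m\le5$ we have $s\le m$, since the only short cycles are disjoint triangles. If $s\ge1$, then $C$ contains a low vertex. Up to $O(\eta m)$, this gives the following bounds.

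| Case | $Q(C)$ at least | $y(C)-\lambda$ at most |
|---|---|---|
| $s=0$ | $6m-6$ | $3.2m-3.3$ |
| side of a triangle | $1.5$ | $0.9$ |
| $m=3$, $s\in\{1,2\}$ | $6$ | $5.2$ |
| $m\in\{4,5\}$, $s\ge1$ | $6m-15$ | $3.2m-4.4$ |
| $m\ge6$, $s\ge1$ | $6m-19.5$ | $3.2m-4.4$ |

In every row the difference is at least $m/10$. This proves (4).

Summing (4), every $k_0$-partition costs at least $y(V)-\lambda k_0$, with equality exactly for partitions into blocks. If an exact assignment exists, the optimal partitions are therefore precisely the partitions into blocks. Their gaps are at least $2\sqrt3-2-O(\eta)>\gamma$, so the promise holds. To decide the existence of an exact assignment, run the supposed algorithm for its polynomial time bound and check whether it outputs a partition into blocks. ∎

## 8. Balls with individual radii

Section 4 of [1] also allows each ball to have the radius of its own cluster. Accordingly, call $\mathcal C$ *individually $\gamma$-separated* if

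$$\|\mu(C)-\mu(D)\|-r(C)-r(D)>\gamma\,r(\mathcal C)\qquad\text{for all distinct }C,D\in\mathcal C .$$

Below $\gamma=2$, a cluster can now split into two admissible clusters. The scale no longer determines the number of clusters, and the threshold changes.

**Theorem 4.** The existence of an individually $\gamma$-separated $k$-partition can be decided in polynomial time for rational $\gamma\ge2$. It is NP-hard in the plane for every $0<\gamma<2$.

*Proof.* Points of different clusters are more than $\gamma r$ apart, and points of one cluster are at most $2r$ apart. For $\gamma\ge2$, the only possible partition is therefore the single linkage partition into $k$ parts, and we check it directly.

Let $0<\gamma<2$, and fix a rational $p\in(\gamma,1.1\gamma)$. A *chain* consists of two collinear segments of length $2$ at distance $p$. Each segment is filled with equally spaced points, including its ends, with spacing at most $p$. Given a point set $Y$ and a number $k_0\ge1$, add $|Y|$ chains far from $Y$ and from each other. Put $k=k_0+2|Y|$.

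Consider an individually $\gamma$-separated $k$-partition. If $\gamma r\ge p$, each chain lies in a single cluster, and there are at most $2|Y|<k$ clusters. Hence $r<1.1$. Each chain then needs at least two clusters of its own, so

$$Y\text{ is divided into at most }k_0\text{ clusters of diameter below }2.2. \tag{5}$$

Conversely, let $\eta$ be so small that $p>\gamma(1+\eta)$. Consider a $k_0$-partition of $Y$ with radii at most some $\rho\in[1,1+\eta]$ and balls more than $\gamma\rho$ apart. It extends to an individually $\gamma$-separated $k$-partition by making each segment a cluster.

*Case $\gamma<1.4$.* Take $Y=V$ and $k_0$ from Lemma 7. In a partition into blocks, the balls are more than $2\sqrt3-2-3\eta>\gamma(1+\eta)$ apart, for small $\eta$. Conversely, the clusters in (5) are cliques. Lemma 7 gives the hardness.

*Case $1.4\le\gamma<2$.* We reduce from independent set in planar cubic graphs, which is NP-complete [19]. Realise such a graph with forks and odd wires. This increases the independence number by exactly half the number of new vertices. So it is NP-hard to decide whether the realisation, with $N$ vertices, has an independent set of a given size $\alpha\ge1$.

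Take $\eta$ small and rescale so that edges have lengths in $(\gamma+1.9,\gamma+2)$. Non-adjacent vertices are then more than $\gamma+3$ apart. At each vertex $v$, choose a rational unit vector $e_v$ nearly perpendicular to one incident edge. Fork centres are not adjacent and $\sqrt3/2<0.9$. So by (d) we can ensure that

$$|\langle e_v,f\rangle|+|\langle e_w,f\rangle|\le0.9$$

for every edge $vw$ with unit direction $f$. For all $v\ne w$, the sets $\{v,v\pm e_v\}$ and $\{w,w\pm e_w\}$ are then more than $\gamma+1$ apart.

Let $Y$ consist of the $2N$ points $v\pm e_v$, and put $k_0=2N-\alpha$. Given an independent set of size $\alpha$, make $\{v\pm e_v\}$ a cluster for each of its vertices and leave all other points as singletons. The radii are at most $1$, and all balls are more than $\gamma$ apart.

Conversely, since $\gamma+1>2.2$, every cluster in (5) is a singleton or a pair $\{v\pm e_v\}$. At least $\alpha$ of them are pairs, so $r\ge1$. The balls of two pairs at adjacent vertices would be less than $\gamma\le\gamma r$ apart. The pairs therefore give an independent set. ∎

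## 9. Discussion

Ben-David [3] asks that a clusterability condition be realistic, admit an efficient clustering algorithm, be efficiently testable, and explain the success of popular algorithms. For ball gaps of a common radius, Theorems 1–3 determine exactly how much separation the second and third requirements need, assuming P ≠ NP.

The first requirement is met only in part. A gap of $1.606$ radii is far below the gap in [1], which exceeds $100$ radii for $k=10$, but it remains a strong assumption. We make no claim about the fourth requirement.

The test of Theorem 1 concerns the geometry of the partition. A partition of positive gap is a fixed point of Lloyd's iteration, but with unbalanced cardinalities it need not minimise the $k$-means cost [1, Section 3]. Likewise, Theorem 3(i) finds a separated optimum without certifying that the optimum is separated.

The hardness results need an unbounded number of clusters. For fixed $k$ and fixed $\gamma>0$, averaging more than $4/\gamma^2$ points in Lemma 1 gives polynomially many candidates, and all their $k$-tuples can be tried.

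## 10. Conclusions

For balls of a common radius, clusterability is decidable down to a gap of $\sqrt{13}-2$ radii, although separated partitions cease to be unique below $2$ radii. A separated $k$-means optimum can be found down to $2\sqrt3-2$ radii. With individual radii, decidability stops at $2$. All three thresholds are the same in every dimension $d\ge2$.

Two questions remain open. For individual radii, Theorem 3(ii) and single linkage place the $k$-means threshold between $2\sqrt3-2$ and $2$, and we do not know its value. We also do not know the thresholds for the core-based criterion of [1], in which some points may lie outside the separated balls.
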